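# Joint Estimation of Partial Correlations in Matrix Graphical Models: Optimal Sample Size for Every Row Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ Gaussian $p\times q$ matrices with covariance $V\otimes U$, where $V$ is well conditioned and its graph has at most $s$ edges. For the partial correlations of $V$, Kim and Park (2026) prove a squared error bound of order at least $s^3\log(p\vee q)/(n\rho_0)$ when $np\gtrsim q$. Here $\rho_0$ is the effective rank of $U$, which a single strong row factor can reduce to a constant. We construct a polynomial-time joint estimator with squared error of order $s\log(eq^2/s)/(n\rho_{cnq})$, where $\rho_k$ is $k$ plus the effective rank of $U$ after its $k$ largest eigenvalues are deleted. It requires $n\ge5$ and $n(p\wedge q)\gtrsim\log q$. It needs no knowledge of $U$ or $s$, and no condition on $U$ or on the degrees of the graph. For every spectrum of $U$, we prove a lower bound of the same form with $\rho_{Cnq}$, valid even if the spectrum is known. The estimator is therefore optimal at each spectrum, up to a constant factor in the sample size. The new regime is $p\gg nq$, where we replace whitening of the rows by an oblique projection.

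**Keywords:** Matrix-variate data; partial correlation; effective sample size; generalized Nyström approximation; minimax lower bound.

## 1 Introduction

Many studies record a whole matrix on each subject. Examples are gene expression across tissues (Yin and Li, 2012), EEG signals across electrodes and time (Zhou, 2014), and protein levels across visits (Kim and Park, 2026). A matrix graphical model gives each observation $Y^{(h)}\in\mathbb R^{p\times q}$ the covariance $V\otimes U$, and reads the column graph $S$ from the vector $\theta^*$ of partial correlations of $V$. Each observation supplies $p$ rows, which are dependent through the unknown $U$. We ask how many independent rows they are worth.

Kim and Park (2026) estimate $\theta^*$ by matSPACE, a matrix version of the joint regression method of Peng et al. (2009). Their Theorem 1 assumes bounded eigenvalues of $V$, the condition $np\gtrsim q\vee\log n$, and a uniformly accurate pilot estimate of the diagonal of $V^{-1}$. With the pilot they supply, it gives

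$$
\|\hat\theta-\theta^*\|_2^2=O_p(|S|^3r_n^2),\qquad r_n=\sqrt{\frac{\log(p\vee q)}{n\rho_0}}\ \vee\ \frac{\|U\|_2}{\operatorname{tr}U}\cdot\frac{q\vee\log(p\vee q)}{n},\tag{1}
$$

where $\rho_0=(\operatorname{tr}U)^2/\|U\|_F^2$. This bound values an observation at no more than $\rho_0$ rows.

We show that the correct value can be far larger. Let $u_1\ge\dots\ge u_p>0$ be the eigenvalues of $U$, and define

$$
\rho_k(U)=k+\frac{(\sum_{i>k}u_i)^2}{\sum_{i>k}u_i^2}\quad(0\le k<p),\qquad\rho_k(U)=p\quad(k\ge p).\tag{2}
$$

A non-integer index is rounded down. By the Cauchy–Schwarz inequality, $\rho_k$ is nondecreasing in $k$, and $\rho_0\vee(k\wedge p)\le\rho_k\le p$. Our results say that an observation is worth $\rho_k(U)$ rows, with $k$ of order $nq$.

### 1.1 Related work

Earlier methods either pool the rows or estimate their covariance.

Pooling methods use the data only through $\widehat\Sigma=\sum_h(Y^{(h)})^\top Y^{(h)}/(np)$. They include matSPACE, the neighborhood selection of Shin et al. (2025), and GEMINI (Zhou, 2014). GEMINI estimates the inverse correlation matrix with squared Frobenius error of order $|S|\log(p\vee q)/(n\rho_0)$, under eigenvalue conditions and when this quantity is small. For independent vectors with $q<n$, Erickson and Rydén (2025) obtain the rate $|S|\log q/n$ for partial correlations by a joint regression method.

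The second group whitens the rows with an estimate of $U$. The theory of penalized likelihood methods assumes that both factors are well conditioned, and exploits sparsity of both inverses (Tsiligkaridis et al., 2013; Sun and Khare, 2025). The work closest to ours is Franks et al. (2026), who allow arbitrary $U$ and use no sparsity. They show that the worst-case effective sample size for $V$ in operator norm is $n(p\wedge nq)$, up to logarithms, and they attain it by discarding rows. He and Cheng (2026) remove the logarithms from the sample size threshold for the maximum likelihood estimator.

For unstructured $U$, the available values are thus $\rho_0$ and $p\wedge nq$. When $p\gg nq$, both can be smaller than $\rho_{cnq}$ by an arbitrarily large factor.

### 1.2 Contributions

First, Theorem 1 improves (1) under the same assumption on $V$. It replaces $|S|^3\log(p\vee q)$ by $|S|\log(eq^2/|S|)$, and $\rho_0$ by $\rho_{nq/72}$. It also removes the pilot estimator and the condition $np\gtrsim q$. In particular, up to $nq/72$ row factors of any strength, added to a well-conditioned $U$, do not change the rate, however large $p$ is.

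Second, Theorem 2(a) gives a lower bound for each individual spectrum of $U$. It matches Theorem 1 up to a constant factor in $n$.

Third, we show why a new treatment of the rows is needed. No function of $\widehat\Sigma$ attains the rate in general (Theorem 2(b)). Positive semidefinite row weights learned from an independent sample also have too small an effective rank (Proposition 2).

Several tools are borrowed. The ratio in (2) is the tail effective rank of Bartlett et al. (2020). Our oblique projection realizes the generalized Nyström approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017; Nakatsukasa, 2020), and its error analysis follows Halko et al. (2011). We use the D-trace loss of Zhang and Zou (2014) and the sorted $\ell_1$ penalty of Bogdan et al. (2015), handled as in Bellec et al. (2018). To our knowledge, the use of the Nyström residual as a row weight and the lower bound for each spectrum are new.

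Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Methods

### 2.1 Matrix graphical model and partial correlation

Let $q\ge2$, and let $U$ and $V$ be positive definite. We observe

$$
Y^{(h)}=U^{1/2}Z^{(h)}V^{1/2},\qquad h\in[n],
$$

where the $Z^{(h)}$ are independent $p\times q$ standard Gaussian matrices. For $K\succ0$, put $\theta(K)=(-K_{jk}/\sqrt{K_{jj}K_{kk}})_{j<k}$. The target is $\theta^*=\theta(V^{-1})$, with support $S$. Throughout, $s$ is an integer with $1\vee|S|\le s\le\binom q2$.

For a fixed $p\times p$ matrix $A$, put $T=U^{1/2}AU^{1/2}$. Then

$$
\mathbb E\,(Y^{(h)})^\top AY^{(h)}=\operatorname{tr}(T)\,V.
$$

Partial correlations do not depend on scale, so any row weight $A$ with $\operatorname{tr}T>0$ can be used. We want the effective rank $(\operatorname{tr}T)^2/\|T\|_F^2$ to be large. Nothing requires $A$ to be positive semidefinite.

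### 2.2 Estimation

Let $n\ge5$, and set

$$
m=\lfloor n/5\rfloor,\qquad\ell=mq,\qquad r=\lfloor\ell/2\rfloor,\qquad p'=p\wedge r.
$$

Split the first $4m$ observations into four groups of size $m$. Place the matrices of group $t$ side by side to form $X_t\in\mathbb R^{p\times\ell}$. We consider two row weights.

- **Whitening weight.** Let $X_1'$ be the first $p'$ rows of $X_1$. Then $A_{\rm w}$ is $(X_1'X_1'^\top)^{-1}$, padded with zeros to size $p\times p$. Discarding rows in this way follows Franks et al. (2026).
- **Oblique weight.** For $p>\ell$, let $F$ be the first $r$ columns of $X_1$. With $^+$ denoting the pseudoinverse, put
$$
A_{\rm o}=I_p-F(X_2^\top F)^+X_2^\top.
$$

Section 2.3 selects one weight $A$. Let $\widetilde\Sigma$ be the multiple of

$$
\sum_{h>4m}(Y^{(h)})^\top(A+A^\top)Y^{(h)}\tag{3}
$$

that has trace $q$.

Fix a failure probability $\alpha\in(0,1/2]$. For a $q\times q$ matrix $B$, let $B^\circ$ be its off-diagonal part, and let $|B|_{(1)}\ge|B|_{(2)}\ge\cdots$ be the ordered absolute values of its entries. Define

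$$
\|B\|_w=\sum_{i=1}^{q^2}w_i|B|_{(i)},\qquad w_i=\sqrt{\log\frac{eq^2}{i\alpha}},\qquad L=w_1^2.
$$

With $\eta$ from Assumption 1 below, let $\mathcal K$ be the set of symmetric matrices with eigenvalues in $[\eta^2/4,4/\eta^2]$. The estimator is $\hat\theta=\theta(\widehat K)$, where

$$
\widehat K\in\arg\min_{K\in\mathcal K}\ \tfrac12\operatorname{tr}(K\widetilde\Sigma K)-\operatorname{tr}K+\lambda\|K^\circ\|_w.\tag{4}
$$

If $\widetilde\Sigma$ is undefined or not positive semidefinite, we set $\hat\theta=0$. Otherwise (4) is a convex program.

The quadratic term in (4) is the joint regression loss of Kim and Park, with $\widetilde\Sigma$ in place of $\widehat\Sigma$ and with weight $K_{jj}^2$ on the $j$-th regression, as in Khare et al. (2015). The diagonal of $K$ is estimated together with the partial correlations.

### 2.3 Selection of the weight and the regularization parameter

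For $p>\ell$, the third and fourth groups assess the oblique weight through

$$
\hat\kappa=\frac{\operatorname{tr}(X_3^\top A_{\rm o}X_3)}{\sqrt\ell\,\|X_3^\top A_{\rm o}X_4\|_2}.
$$

The procedure has one tuning constant $b$, which depends only on $\eta$.

**Algorithm 1.**

1. If $p>\ell$ and $\hat\kappa>b\sqrt\ell$, set $(A,\hat\rho)=(A_{\rm o},\hat\kappa^2)$. Otherwise set $(A,\hat\rho)=(A_{\rm w},p')$.
2. Compute $\widetilde\Sigma$ from (3).
3. Solve (4) with $\lambda=b/\sqrt{n\hat\rho}$, and return $\hat\theta$.

## 3 Theoretical results

Our only structural assumption is the eigenvalue condition of Kim and Park.

**Assumption 1 (Eigenvalues of $V$).** For a given $\eta\in(0,1)$, the eigenvalues of $V$ lie in $[\eta,1/\eta]$.

**Theorem 1.** *There are constants $b,C$, depending only on $\eta$, with the following property. Suppose that Assumption 1 holds, $n\ge5$, and $n(p\wedge q)\ge C\log(q/\alpha)$. Then, for every $U\succ0$, the output of Algorithm 1 satisfies*

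$$
\|\hat\theta-\theta^*\|_2^2\le C\min\left\{\frac{s\log\{eq^2/(s\alpha)\}}{n\,\rho_{nq/72}(U)},\ q\right\}
$$

*with probability at least $1-\alpha$.*

The proof is in Appendix A.1. The theorem allows any $s$ and hubs of any degree. Without row weights, the same argument covers every $n\ge1$.

**Proposition 1.** *Suppose that Assumption 1 holds. Take $\widetilde\Sigma=q\widehat\Sigma/\operatorname{tr}\widehat\Sigma$ in (4), and put*

$$
\delta=(n\rho_0)^{-1/2}\vee\frac{\|U\|_2\sqrt L}{n\operatorname{tr}U}.
$$

*There are $c_1,C_1,C$, depending only on $\eta$, such that if $\delta\sqrt L\le c_1$ and $\lambda=C_1\delta$, then $\|\hat\theta-\theta^*\|_2^2\le C\delta^2s\log\{eq^2/(s\alpha)\}$ with probability at least $1-\alpha$.*

For $\alpha=(p\vee q)^{-2}$ and $s=|S|$, this bound is $O(|S|r_n^2)$, against $|S|^3r_n^2$ in (1).

For the lower bound, let $\mathcal V_s$ be the set of $V$ that satisfy Assumption 1 and have at most $s$ edges. Put

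$$
\mathcal R(N)=\min\left\{\frac{s\log(eq^2/s)}{N},\ s,\ q\right\}.
$$

**Theorem 2.** *There are a numerical constant $c>0$ and a numerical integer $C_0$ such that the following holds for $\eta\le1/2$, all $n,p,q,s$, and every $p\times p$ matrix $U_0\succ0$. The estimators may depend on $U_0$.*

*(a) Let $N=n\rho_{C_0nq}(U_0)$. For every estimator $\check\theta$, there are $V\in\mathcal V_s$ and a matrix $U$ with the same eigenvalues as $U_0$ such that*

$$
\mathbb P\left(\|\check\theta-\theta^*\|_2^2\ge c\,\mathcal R(N)\right)\ge1/10.
$$

*(b) If $\check\theta$ is a function of $\widehat\Sigma$, the same conclusion holds with $U=U_0$ and $N=\rho_{C_0q}(I_n\otimes U_0)$.*

The proof is in Appendix A.2. Together, the theorems determine the required sample size at each spectrum up to a constant factor. To see this, take $N$ as in part (a) and $\alpha=1/20$.

- If $\mathcal R(N)=s\wedge q$, the zero estimator is already rate optimal.
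- Otherwise $np\ge N\ge\log(eq)$, so Theorem 1 applies to $C_*n$ observations for a large constant $C_*=C_*(\eta)$. Since $\rho_k$ is monotone, Algorithm 1 then has squared error below $c\,\mathcal R(N)$ with probability $0.95$. No estimator can guarantee this from $n$ observations.

For many spectra the two bounds have the same order at the same $n$. The table gives orders of magnitude for $72\le nq\le p$ and fixed $\gamma$.

| Spectrum of $U$ | Pooling: $\rho_0$ | Worst case: $p\wedge nq$ | $\rho_{nq/72}\asymp\rho_{C_0nq}$ |
|---|---|---|---|
| $u_1=p$, all others $1$ | $1$ | $nq$ | $p$ |
| $u_i=i^{-\gamma}$, $\frac12<\gamma<1$ | $p^{2-2\gamma}$ | $nq$ | $p^{2-2\gamma}(nq)^{2\gamma-1}$ |
| $u_i=i^{-\gamma}$, $\gamma>1$ | $1$ | $nq$ | $nq$ |

Part (b) shows that a sharper analysis of the pooling methods cannot close the gap. Let $U_0$ have $j=\lceil2C_0q/n\rceil<p$ eigenvalues equal to $p$, and the rest equal to $1$. Then

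$$
\rho_{C_0q}(I_n\otimes U_0)\le C_0q+8nj=O(n+q).
$$

In contrast, $n\rho_{nq/72}(U_0)=np$ once $n$ exceeds a numerical constant.

The last result explains why we use an indefinite weight.

**Proposition 2.** *Let $V=I_q$ and $U=I_p+vv^\top$ with $v\sim N(0,I_p)$, so that $\rho_1(U)=p$. Let $A\ne0$ be any positive semidefinite matrix computed from the $n$ observations. With probability at least $0.9$, the matrix $T=U^{1/2}AU^{1/2}$ satisfies $(\operatorname{tr}T)^2/\|T\|_F^2\le C(nq)^2$, where $C$ is numerical.*

## 4 Discussion

The eigenvalues of the row covariance affect the estimation of sparse partial correlations through $\rho_k(U)$, with $k$ of order $nq$. A number of leading eigenvalues proportional to $nq$ can be neutralized from the data, and the effective rank of the rest limits every estimator.

Some questions remain. The indices $nq/72$ and $C_0nq$ differ by a constant factor. If the spectrum drops sharply between them, our bounds give the order of the required sample size but not of the risk at that exact $n$. For $n\le4$, our only upper bound is Proposition 1. Finally, the method takes $\eta$ as an input, and we have neither optimized the constants nor studied the method numerically.

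## References

Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proc. Natl. Acad. Sci.* 117.

Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9.

Clarkson, K. L. and Woodruff, D. P. (2009). Numerical linear algebra in the streaming model. *STOC*.

Cruzeiro, A. B. (1983). Équations différentielles ordinaires: non explosion et mesures quasi-invariantes. *J. Funct. Anal.* 54.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

Erickson, S. and Rydén, T. (2025). Non-asymptotic estimation of sparse partial correlation via joint partial regression. arXiv:2502.08414.

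Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *Ann. Statist.* 54. arXiv:2110.07583.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Khare, K., Oh, S.-Y. and Rajaratnam, B. (2015). A convex pseudolikelihood framework for high dimensional partial correlation estimation with convergence guarantees. *J. R. Stat. Soc. B* 77.

Kim, H. and Park, S. (2026). Matrix graphical model via joint estimation of partial correlations. arXiv:2609.19718.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

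Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Ann. of Math.* 182.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Nakatsukasa, Y. (2020). Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392.

Peng, J., Wang, P., Zhou, N. and Zhu, J. (2009). Partial correlation estimation by joint sparse regression models. *J. Amer. Statist. Assoc.* 104.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Shin, M., Lim, J. and Park, S. (2025). Graph estimation based on neighborhood selection for matrix-variate data. arXiv:2507.04711.

Sun, H. and Khare, K. (2025). High dimensional convergence rates for sparse precision estimators for matrix-variate data. arXiv:2507.01741.

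Tropp, J. A., Yurtsever, A., Udell, M. and Cevher, V. (2017). Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38.

Tsiligkaridis, T., Hero, A. O. and Zhou, S. (2013). On convergence of Kronecker graphical lasso algorithms. *IEEE Trans. Signal Process.* 61.

Yin, J. and Li, H. (2012). Model selection and estimation in the matrix normal graphical model. *J. Multivariate Anal.* 107.

Zhang, T. and Zou, H. (2014). Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika* 101.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.

# Supplementary Materials

The positive constants $c,C$ may change from line to line. In the upper bounds they depend only on $\eta$, and in Lemmas 1 and 2 they do not depend on $b$. In the lower bounds they are numerical. The inequalities (C1)–(C5) are collected in Appendix B.5.

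## A Proof of theoretical results

### A.1 Proof of Theorem 1 and Proposition 1

The proof rests on two lemmas, proved in Appendix B. For any matrix $B$, write

$$
\|B\|_\diamond=\|B\|_F+\sqrt\ell\,\|B\|_2.
$$

**Lemma 1 (Row weights).** *Suppose that Assumption 1 holds, $\ell\ge8$, and $b\ge b_0$ for a suitable $b_0(\eta)\ge1$. Let $(A,\hat\rho)$ be chosen by Algorithm 1, and put $T=U^{1/2}AU^{1/2}$. With probability at least $1-Ce^{-c\ell}$, we have $\operatorname{tr}T>0$ and:*

*(i) if $A=A_{\rm w}$, then $T\succeq0$, $\|T\|_2\le C\operatorname{tr}T/\hat\rho$ and $\|T\|_F\le C\operatorname{tr}T/\sqrt{\hat\rho}$;*

*(ii) if $A=A_{\rm o}$, then $\|T\|_\diamond\le C\operatorname{tr}T/\sqrt{\hat\rho}$;*

*(iii) in both cases, $\hat\rho\ge cb^{-2}\rho_{\ell/8}(U)$.*

**Lemma 2 (Joint estimation).** *Suppose that Assumption 1 holds. There are $c_1,C_1$, depending only on $\eta$, with the following property. Let $M=\sum_ia_iy_iy_i^\top$, where the $y_i\sim N(0,V)$ are independent and the fixed real weights satisfy*

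$$
\sum_ia_i=1,\qquad\|a\|_2\le\delta,\qquad\sqrt L\,\|a\|_\infty\le\delta,\qquad\delta\sqrt L\le c_1.
$$

*Suppose also that either all $a_i\ge0$, or $\sqrt q\,\|a\|_2+q\|a\|_\infty\le c_1$. Use $\widetilde\Sigma=qM/\operatorname{tr}M$ and $\lambda\ge C_1\delta$ in (4). Then, with probability at least $1-\alpha/2$, we have $\widetilde\Sigma\succeq0$ and*

$$
\|\hat\theta-\theta^*\|_2^2\le C\lambda^2s\log\{eq^2/(s\alpha)\}.
$$

*Proof of Theorem 1.* We have $\ell\ge nq/9$ and $\hat\rho\ge p'\ge(p\wedge q)/3$. By the sample size condition, both $\ell$ and $n\hat\rho$ therefore exceed any prescribed constant multiple of $L$. In particular, the event of Lemma 1 has probability at least $1-\alpha/2$. Condition on the first $4m$ observations, and suppose that this event holds.

Put $n'=n-4m\ge n/5$. The matrix $T_{\rm s}=(T+T^\top)/2$ has the same trace as $T$, and its Frobenius and spectral norms are no larger. Diagonalizing $T_{\rm s}$ shows that (3) is a positive multiple of a matrix $M$ as in Lemma 2. The weights $a_i$ are the eigenvalues of $T_{\rm s}/(n'\operatorname{tr}T)$, each repeated $n'$ times.

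Let $\delta=C_2/\sqrt{n\hat\rho}$, with $C_2$ large and independent of $b$. Then $\|a\|_2\le\delta$ by Lemma 1, and $\delta\sqrt L\le c_1$. The other conditions on $a$ are checked separately for the two weights.

- If $A=A_{\rm w}$, then $a\ge0$ and $\|a\|_\infty\le\delta/\sqrt{n\hat\rho}\le\delta/\sqrt L$.
- If $A=A_{\rm o}$, then $\|a\|_\infty\le\delta/\sqrt\ell\le\delta/\sqrt L$. Since $q\le\ell$ and $\hat\rho>b^2\ell$, we also have $\sqrt q\|a\|_2+q\|a\|_\infty\le2\delta\sqrt\ell\le2C_2/b$.

Take $b=\max\{b_0,C_1C_2,2C_2/c_1\}$. Then Lemma 2 applies with $\lambda=b/\sqrt{n\hat\rho}$. Lemma 1(iii) and $\ell/8\ge nq/72$ give the first term of the minimum.

For the second term, let $D_K=\operatorname{diag}(K_{jj}^{-1/2})$. Every $K\in\mathcal K$, including $V^{-1}$, satisfies $\|\theta(K)\|_2^2\le q\|D_KKD_K\|_2^2\le Cq$. ∎

*Proof of Proposition 1.* Apply Lemma 2 with the eigenvalues of $U/(n\operatorname{tr}U)$, each repeated $n$ times, as weights. They are positive, with $\|a\|_2=(n\rho_0)^{-1/2}$ and $\|a\|_\infty=\|U\|_2/(n\operatorname{tr}U)$. ∎

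### A.2 Proof of Theorem 2

We need a bound on the information in a weighted Wishart matrix, and a family of separated graphs.

**Lemma 3 (Weighted Wishart matrices).** *There are a numerical integer $C_0$ and numerical constants $c_0,C$ with the following property. Let $\Lambda$ be a positive diagonal matrix of any order $p_0$. Let $Z$ be $p_0\times d$ standard Gaussian with $d\ge2$, and put $M=Z^\top\Lambda Z$ and $\rho=\rho_{C_0d}(\Lambda)$. Let $H$ be symmetric, with $\operatorname{tr}H=0$ and $\|H\|_2\le c_0(1\wedge\sqrt{d/\rho})$. Then, for every Borel set $\mathcal A$,*

$$
\mathbb P(e^HMe^H\in\mathcal A)\ge0.8\quad\Longrightarrow\quad\mathbb P(M\in\mathcal A)\ge\exp\left(-\tfrac12-C\rho\|H\|_F^2\right).
$$

**Lemma 4 (Packing).** *There are $J\ge2$ symmetric $q\times q$ matrices $B_1,\dots,B_J$ with entries in $\{0,\pm1\}$, zero diagonal, and at most $2s$ nonzero entries each, such that*

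$$
\log J\ge cs\log(eq^2/s),\qquad\|B_j\|_2^2\le C(1\vee s/q),\qquad\|B_i-B_j\|_F^2\ge cs\quad(i\ne j).
$$

*Proof of Theorem 2.* Let $\epsilon^2=c_2\mathcal R(N)/s$ for a small numerical $c_2$. Since $(1\vee s/q)\log(eq^2/s)\le2q$, we have

$$
\|\epsilon B_j\|_2^2\le Cc_2(1\wedge q/N).
$$

Let $H_j$ be the traceless part of $-\frac12\log(I+\epsilon B_j)$, and put $V_j=e^{2H_j}$. For small $c_2$,

$$
\|H_j\|_2\le c_0(1\wedge\sqrt{q/N}),\qquad\|H_j\|_F^2\le2s\epsilon^2,\qquad V_j\in\mathcal V_s.
$$

The matrix $V_j^{-1}$ is proportional to $I+\epsilon B_j$. Hence $\theta_j=\theta(V_j^{-1})$ is the upper triangle of $-\epsilon B_j$. The open balls around the $\theta_j$ of squared radius $c_3s\epsilon^2$ are disjoint for a numerical $c_3>0$.

In each part of the theorem, we reduce the data to a matrix of the form $e^HMe^H$.

(a) Let $\Lambda$ contain the eigenvalues of $U_0$, and draw $U=O\Lambda O^\top$ with $O$ uniform on the orthogonal group. Under $V_j$, the matrix $X=[Y^{(1)},\dots,Y^{(n)}]$ has the law of $O\Lambda^{1/2}Ze^H$, where $H=I_n\otimes H_j$. Given $X^\top X=e^HMe^H$, the matrix $X$ is uniform on its orbit under left multiplication by orthogonal matrices. This conditional law does not depend on $j$. Here $d=nq$ and $\rho=N/n$.

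(b) Let $\Lambda$ contain the eigenvalues of $I_n\otimes U_0$. Under $V_j$, the matrix $np\widehat\Sigma$ has the law of $e^HMe^H$, where $H=H_j$. Here $d=q$ and $\rho=N$.

In both cases $d/\rho\ge q/N$, so Lemma 3 applies. Moreover $\rho\|H\|_F^2=N\|H_j\|_F^2\le2Ns\epsilon^2$.

Suppose that, for every $j$, the estimator falls in the $j$-th ball with probability at least $0.9$ under $V_j$. Let $\mathcal A_j$ be the set of values of the reduced data at which this event has conditional probability above $1/2$. The sets $\mathcal A_j$ are disjoint. By Markov's inequality, $\mathcal A_j$ has probability at least $0.8$ under $V_j$. Lemma 3 gives

$$
1\ge\sum_j\mathbb P(M\in\mathcal A_j)\ge J\exp\left(-\tfrac12-CNs\epsilon^2\right).
$$

Since $J\ge2$, this implies

$$
\tfrac14\log J\le\log J-\tfrac12\le Cc_2\,s\log(eq^2/s),
$$

which contradicts Lemma 4 for small $c_2$. So, for some $j$, the squared error is at least $c_2c_3\mathcal R(N)$ with probability above $1/10$. In part (a) this probability is an average over $O$, so the bound holds for some fixed $O$. ∎

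### A.3 Proof of Proposition 2

Write the $nq$ observed columns as $g_jv+z_j$, with independent $g_j\sim N(0,1)$ and $z_j\sim N(0,I_p)$. Given the data and $g$, the vector $v$ is Gaussian with covariance $I_p/(1+\|g\|_2^2)$.

Put $\chi=(1+\|g\|_2^2)\,v^\top Av/\operatorname{tr}A$, and let $a_i\ge0$ be the eigenvalues of $A/\operatorname{tr}A$. Conditionally, $\chi$ is a weighted sum of independent noncentral $\chi_1^2$ variables. Hence, for $t>0$,

$$
\mathbb E\,e^{-t\chi}\le\mathbb E\prod_i(1+2ta_i)^{-1/2}\le(1+2t)^{-1/2}.
$$

Taking $t=1/(2x)$ gives $\mathbb P(\chi\le x)\le\sqrt{ex}$. With Markov's inequality for $\|g\|_2^2$, this shows that $v^\top Av\ge c\operatorname{tr}A/(nq)$ with probability at least $0.9$. The result follows from

$$
\operatorname{tr}T=\operatorname{tr}A+v^\top Av,\qquad\|T\|_F\ge\|A^{1/2}UA^{1/2}\|_2\ge v^\top Av.\qquad∎
$$

## B Proof of the lemmas

### B.1 Proof of Lemma 1

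Write $X_t=U^{1/2}G_t\bar V^{1/2}$, where $\bar V=I_m\otimes V$ and the $G_t$ are independent standard Gaussian matrices. We intersect a bounded number of events, each of probability at least $1-Ce^{-c\ell}$.

*Step 1: the whitening weight.* We have $X_1'=U_{11}^{1/2}G'\bar V^{1/2}$, where $U_{11}$ is the leading $p'\times p'$ block of $U$ and $G'$ is $p'\times\ell$ standard Gaussian. The nonzero eigenvalues of $U^{1/2}A_{\rm w}U^{1/2}$ are those of $(G'\bar VG'^\top)^{-1}$. By (C3), all $p'$ of them lie in $[\eta/(4\ell),16/(\eta\ell)]$. This proves (i).

If $p\le\ell$, then $\hat\rho=p'\ge p/3$, and the lemma follows. From now on let $p>\ell$. Put

$$
k=\lfloor\ell/8\rfloor,\qquad\tau=\sum_{i>k}u_i,\qquad\sigma^2=\sum_{i>k}u_i^2,\qquad T_{\rm o}=U^{1/2}A_{\rm o}U^{1/2}.
$$

The oblique weight is equivariant under rotations of $\mathbb R^p$, so we may take $U=\operatorname{diag}(u_1,\dots,u_p)$.

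*Step 2: the norm of $T_{\rm o}$.* The range of $U^{1/2}F$ is the range of $UG$, for a $p\times r$ standard Gaussian matrix $G$ determined by $X_1$. Write $U^{1/2}F=QR$, with $Q^\top Q=I_r$ and $R$ invertible. Put $E=(I-QQ^\top)U$.

Split $U=\operatorname{diag}(U_1,U_2)$ with $U_1$ of order $2k$, and split $G$ into corresponding row blocks $G_{(1)}$ and $G_{(2)}$. Since $2k\le r/2$, (C3) gives $G_{(1)}G_{(1)}^+=I$ and $\|G_{(1)}^+\|_2\le C/\sqrt\ell$. Since $(I-QQ^\top)UG=0$,

$$
E=(I-QQ^\top)\left(U-UGG_{(1)}^+[\,I\ \ 0\,]\right)=(I-QQ^\top)\begin{pmatrix}0&0\\-U_2G_{(2)}G_{(1)}^+&U_2\end{pmatrix}.
$$

By (C4), $\|E\|_\diamond\le C\|U_2\|_\diamond$. Also $\|U_2\|_\diamond\le5\sigma$, because $k\,u_{2k+1}^2\le\sigma^2$ and $k\ge\ell/16$.

Let $P=G_2\bar V^{1/2}$, which is independent of $(Q,E)$. The matrix $P^\top Q$ has full column rank almost surely, so $(X_2^\top F)^+=R^{-1}(P^\top Q)^+$. Therefore

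$$
T_{\rm o}=U-Q(P^\top Q)^+P^\top U=E-Q(P^\top Q)^+P^\top E.\tag{5}
$$

This is the residual of a generalized Nyström approximation of $U$. By (C3), $\|(P^\top Q)^+\|_2\le C/\sqrt\ell$. By (C4), $\|P^\top E\|_\diamond\le C\sqrt\ell\,\|E\|_\diamond$. Hence

$$
\|T_{\rm o}\|_\diamond\le C\sigma.\tag{6}
$$

*Step 3: the trace of $T_{\rm o}$.* Let $U_{>k}$ be $U$ with its first $k$ diagonal entries set to zero. By (5), $T_{\rm o}-U_{>k}$ has rank at most $k+r\le\ell$. By (6),

$$
|\operatorname{tr}T_{\rm o}-\tau|\le\sqrt\ell\,\|T_{\rm o}-U_{>k}\|_F\le C\sqrt\ell\,\sigma.
$$

Since $p>r$, we have $T_{\rm o}\ne0$. Put $\kappa=\operatorname{tr}T_{\rm o}/\|T_{\rm o}\|_\diamond$. For a large constant $C_3$,

$$
\tau/\sigma\ge C_3\sqrt\ell\quad\Longrightarrow\quad\kappa\ge c\,\tau/\sigma.\tag{7}
$$

*Step 4: the selection rule.* Condition on $T_{\rm o}$. Two applications of (C4) give

$$
\|X_3^\top A_{\rm o}X_4\|_2\asymp\|G_3^\top T_{\rm o}G_4\|_2\asymp\|G_3^\top T_{\rm o}\|_\diamond\asymp\sqrt\ell\,\|T_{\rm o}\|_\diamond.
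$$

Inequality (C1), with matrix $\bar V\otimes T_{\rm o}$ and $x=\ell$, gives

$$
\left|\operatorname{tr}(X_3^\top A_{\rm o}X_3)-\operatorname{tr}\bar V\operatorname{tr}T_{\rm o}\right|\le C\ell\,\|T_{\rm o}\|_\diamond.
$$

Thus $\hat\kappa=\beta\kappa+\beta'$, with $c\le\beta\le C$ and $|\beta'|\le C$. For $b_0$ large, $\hat\kappa>b\sqrt\ell$ implies $\kappa\ge c\hat\kappa>0$. This proves (ii).

For (iii), let $C_4\ge C_3$ be large. If $\tau/\sigma\ge C_4b\sqrt\ell$, then (7) gives $\hat\kappa\ge c\tau/\sigma>b\sqrt\ell$. The oblique weight is then selected, and $\hat\rho\ge c\rho_k(U)$. Otherwise,

$$
\rho_k(U)\le p\wedge Cb^2\ell\le Cb^2p'\le Cb^2\hat\rho,
$$

whichever weight is selected. ∎

### B.2 Proof of Lemma 2

*Step 1: the noise.* Put $\Xi=MV^{-1}-I$. By (C1) and the conditions on $a$, each entry $\zeta$ of $\Xi$ or of $M-V$ satisfies

$$
\mathbb P(|\zeta|>C\delta\sqrt x)\le2e^{-x},\qquad0<x\le6L.
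$$

Apply Markov's inequality to the number of entries of $\Xi$ above this threshold, with $x=6w_i^2$. This gives

$$
\mathbb P(|\Xi|_{(i)}>C\delta w_i)\le\frac{2q^2}{i}e^{-6w_i^2}\le2e^{-6}\alpha\,\frac{i}{q^2}.
$$

Sum over the powers of two $i\le q^2$, and use $w_i^2\le2w_j^2$ for $i\le j<2i$. Also take $x=6L$ for the diagonal of $M-V$. If $c_1$ is small, then with probability at least $1-\alpha/4$,

$$
|\Xi|_{(i)}\le C\delta w_i\ \text{ for all }i,\qquad|M_{jj}-V_{jj}|\le\eta/2\ \text{ for all }j.\tag{8}
$$

*Step 2: the curvature.* For $v\in\mathbb R^q$, let $\|v\|_*=\sum_i\sqrt{\log(eq/i)}\,|v|_{(i)}$. We claim that, with probability at least $1-2e^{-6L}\ge1-\alpha/4$,

$$
M\succeq0\quad\text{and}\quad v^\top Mv\ge c\|v\|_2^2-C\delta\|v\|_2\|v\|_*\ \text{ for all }v.\tag{9}
$$

If $\sqrt q\|a\|_2+q\|a\|_\infty\le c_1$, then (C2) with $x=6L$ gives $M\succeq V/2$, which suffices.

If $a\ge0$, we use a first-moment form of the argument of Koltchinskii and Mendelson (2015). Let $\mathcal B=\{v:\|v\|_*+\sqrt L\|v\|_2\le1\}$ and

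$$
\zeta=\sup_{v\in\mathcal B}\sum_ia_i\left(\mathbb E|y_i^\top v|-|y_i^\top v|\right).
$$

Symmetrization and contraction (Ledoux and Talagrand, 1991) give, for $y\sim N(0,V)$,

$$
\mathbb E\zeta\le4\|a\|_2\,\mathbb E\sup_{v\in\mathcal B}|y^\top v|\le4\delta\,\mathbb E\max_i\frac{|y|_{(i)}}{\sqrt{\log(eq/i)}}.
$$

Let $\chi\ge1$ be the average of $\exp(\eta x^2/4)$ over the $q$ coordinates $x$ of $y$. Then $\mathbb E\chi\le\sqrt2$, and

$$
\eta|y|_{(i)}^2/4\le\log(q\chi/i)\le\chi\log(eq/i).
$$

Hence $\mathbb E\zeta\le C\delta$. As a function of the standard Gaussian vectors $V^{-1/2}y_i$, the variable $\zeta$ is Lipschitz with constant $\delta/\sqrt{\eta L}$. Gaussian concentration gives $\zeta\le C\delta$ with probability at least $1-e^{-6L}$. On this event, by Jensen's inequality and homogeneity,

$$
\sqrt{v^\top Mv}\ge\sum_ia_i|y_i^\top v|\ge\left(\sqrt{2\eta/\pi}-C\delta\sqrt L\right)\|v\|_2-C\delta\|v\|_*.
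$$

For small $c_1$, (9) follows from the inequality $(x-x')_+^2\ge x^2-2xx'$, valid for $x,x'\ge0$.

*Step 3: a comparison point.* Assume (8) and (9). Put $t=\operatorname{tr}M/q$, so that $\widetilde\Sigma=M/t$. Both $t$ and every $M_{jj}$ lie in $[\eta/2,2/\eta]$.

Define $\bar K$ to be $tV^{-1}$, except that $\bar K_{jj}=t/M_{jj}$ for each isolated vertex $j$ of the graph. Such a vertex forms its own diagonal block of $V^{-1}$. Hence $\bar K\in\mathcal K$ and $\theta(\bar K)=\theta^*$.

Let $\Xi'=\widetilde\Sigma\bar K-I$. If $j$ is not isolated, the $j$-th columns of $\Xi'$ and $\Xi$ agree. If $j$ is isolated, then $\Xi'_{jj}=0$, and $\Xi'_{ij}=\Xi_{ij}V_{jj}/M_{jj}$ for $i\ne j$. So $|\Xi'_{ij}|\le2|\Xi_{ij}|$ for all $i,j$, and $\Xi'$ has at most $2s$ nonzero diagonal entries.

*Step 4: the error.* Put $\Delta=\widehat K-\bar K$ and

$$
\bar w^2=\sum_{i\le2s}w_i^2\le4s\log\{eq^2/(s\alpha)\}.
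$$

Optimality in (4) gives

$$
\tfrac12\operatorname{tr}(\Delta\widetilde\Sigma\Delta)\le|\langle\Xi',\Delta\rangle|+\lambda\left(\|\bar K^\circ\|_w-\|\widehat K^\circ\|_w\right).\tag{10}
$$

We bound the three terms. By the rearrangement inequality, $\|B\|_w$ is the largest weighted sum of absolute entries over all assignments of the weights $w_i$ to positions.

For the linear term, (8) and Step 3 give

$$
|\langle\Xi',\Delta\rangle|\le C\delta\left(\|\Delta^\circ\|_w+\bar w\|\Delta\|_F\right).
$$

For the quadratic term, apply (9) to each column $\Delta_j$. We have $\|\Delta_j\|_*\le\|\Delta_j^\circ\|_*+\sqrt L\|\Delta_j\|_2$, and the constraint in (4) gives $\|\Delta_j\|_2\le4/\eta^2$. Assign the weight $w_{(i-1)q+j}\ge\sqrt{\log(eq/i)}$ to the $i$-th largest entry of $\Delta_j^\circ$. This shows that $\sum_j\|\Delta_j^\circ\|_*\le\|\Delta^\circ\|_w$. Hence, for small $c_1$,

$$
\operatorname{tr}(\Delta\widetilde\Sigma\Delta)\ge c\|\Delta\|_F^2-C\delta\|\Delta^\circ\|_w.
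$$

For the penalty, choose $2s$ positions that contain the support of $\bar K^\circ$. Assign $w_1,\dots,w_{2s}$ to them in decreasing order of $|\bar K^\circ|$. Assign the other weights to the remaining positions in decreasing order of $|\Delta^\circ|$. Then

$$
\|\widehat K^\circ\|_w\ge\|\bar K^\circ\|_w-\bar w\|\Delta\|_F+\sum_{i>2s}w_i|\Delta^\circ|_{(i)}\ge\|\bar K^\circ\|_w+\|\Delta^\circ\|_w-2\bar w\|\Delta\|_F.
$$

Substitute the three bounds in (10). For $\lambda\ge C_1\delta$ with $C_1$ large,

$$
c\|\Delta\|_F^2\le(C\delta-\lambda)\|\Delta^\circ\|_w+(C\delta+2\lambda)\bar w\|\Delta\|_F\le3\lambda\bar w\|\Delta\|_F.
$$

Thus $\|\Delta\|_F\le C\lambda\bar w$. On $\mathcal K$, each factor of $D_KKD_K$ is bounded in spectral norm and Lipschitz in Frobenius norm. Therefore $\|\hat\theta-\theta^*\|_2\le C\|\Delta\|_F$. ∎

### B.3 Proof of Lemma 3

Put $k=C_0d$. Suppose first that $p_0\le k$, so that $\rho=p_0$. The likelihood ratio of $Ze^H$ with respect to $Z$ has second moment

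$$
\det\left(I-(e^{2H}-I)^2\right)^{-p_0/2}\le\exp(Cp_0\|H\|_F^2).
$$

The claim follows from the Cauchy–Schwarz inequality and $0.8^2>e^{-1/2}$.

Now let $p_0>k$. We construct a flow of $Z$ that carries $M$ to $e^HMe^H$. We then control the Gaussian measure along the flow through its divergence, in the spirit of Cruzeiro (1983).

*Step 1: a good set.* Order the entries $u_i$ of $\Lambda$ decreasingly, and rescale so that $u_k=1$. Let $\Pi$ be the projection on the first $k$ coordinates, and put

$$
W=\operatorname{diag}(u_i\wedge1),\qquad\Gamma=W^2\Lambda^{-1},\qquad\Lambda'=\Lambda(I-\Pi).
$$

Each matrix in $\mathcal T=\{\Pi,\Gamma,W^2,\Lambda'\}$ is diagonal and lies between $0$ and $W$. In this proof, set $\tau=\operatorname{tr}W$ and $\sigma^2=\operatorname{tr}W^2$. Then

$$
k\le\sigma^2\le\tau,\qquad\tau^2/\sigma^2\le\rho,\tag{11}
$$

where the last bound is the Cauchy–Schwarz inequality.

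Write $[\Theta]=Z^\top\Theta Z$, and define the bounded open sets

$$
\mathcal G(x)=\left\{Z:\ \|[\Theta]-(\operatorname{tr}\Theta)I\|_2<x\sigma\sqrt d\ \text{ for all }\Theta\in\mathcal T\right\}.
$$

By (C2) and $d\le\sigma^2$, there is a numerical $x_0\ge1$, independent of $C_0$, with $\mathbb P(\mathcal G(x_0))\ge0.9$. Choose $C_0\ge16x_0^2$. On $\mathcal G(2x_0)$ we then have

$$
\tfrac12\sigma^2I\preceq[W^2]\preceq\tfrac32\sigma^2I,\qquad\|R\|_2\le3\tau/\sigma^2,\quad\text{where }R=[W^2]^{-1}[\Lambda'].\tag{12}
$$

For $\Theta,\Theta'\in\mathcal T$, we have $0\preceq\Theta\Theta'\preceq W^2$. Hence $\|[\Theta\Theta']\|_2\le\frac32\sigma^2$ on the same set.

*Step 2: the flow.* On $\mathcal G(2x_0)$, define the smooth vector field

$$
\xi(Z)=(\Pi Z+\Gamma ZR)H.
$$

Since $\Lambda\Gamma=W^2$, we have $Z^\top\Lambda\xi=([\Lambda\Pi]+[\Lambda'])H=MH$. Along a solution of $\dot Z=\xi(Z)$, it follows that $\dot M=MH+HM$, and so $M_t=e^{tH}M_0e^{tH}$.

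For $\Theta\in\mathcal T$, (11) and (12) give

$$
\left\|\tfrac{d}{dt}[\Theta]\right\|_2\le2\left\|([\Theta\Pi]+[\Theta\Gamma]R)H\right\|_2\le12\tau\|H\|_2\le12c_0\sigma\sqrt d.
$$

Take $c_0\le1/24$. Up to time $1$, a solution started in $\mathcal G(x_0)$ then stays in the closure of $\mathcal G(3x_0/2)$, which is a compact subset of $\mathcal G(2x_0)$. So the flow $\Phi_t$ is defined on $\mathcal G(x_0)$ for $0\le t\le1$, and is a diffeomorphism onto its image.

*Step 3: the divergence.* The derivative of $\xi$ in a direction $D$ is

$$
\Pi DH+\Gamma DRH+\Gamma Z[W^2]^{-1}\left(D^\top\Lambda'Z+Z^\top\Lambda'D-D^\top W^2ZR-Z^\top W^2DR\right)H.
$$

The linear map $D\mapsto P_1DP_2$ has trace $\operatorname{tr}P_1\operatorname{tr}P_2$, and $D\mapsto P_1D^\top P_2$ has trace $\operatorname{tr}(P_1^\top P_2)$. Put

$$
E_1=[W^2]^{-1}[\Gamma\Lambda'],\qquad E_2=[W^2]^{-1}[\Gamma W^2].
$$

Both have spectral norm at most $3$. Using $\operatorname{tr}H=0$, we obtain

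$$
\psi(Z):=\langle\xi,Z\rangle-\operatorname{div}\xi=\operatorname{tr}(\Psi H),
$$

where

$$
\Psi=([\Pi]-kI)+\left([\Gamma]-(\operatorname{tr}\Gamma)I\right)R-E_1+\left(E_2+(\operatorname{tr}E_2)I\right)R.
$$

By (11) and (12),

$$
\|\Psi\|_2\le2x_0\sigma\sqrt d\left(1+\frac{3\tau}{\sigma^2}\right)+3+\frac{9(d+1)\tau}{\sigma^2}\le C\sqrt d\,\frac{\tau}{\sigma}\le C\sqrt{d\rho}.
$$

Extend $\psi$ by zero outside $\mathcal G(2x_0)$. This set and the law $\gamma$ of $Z$ are invariant under $Z\mapsto ZO$ for $O\in SO(d)$. Moreover $\Psi(ZO)=O^\top\Psi(Z)O$.

Fix $Z$ and let $O$ be uniform on $SO(d)$. The function $O\mapsto\operatorname{tr}(O^\top\Psi OH)$ has mean zero, because $H$ is symmetric and traceless. It is Lipschitz with constant $2\|\Psi\|_2\|H\|_F$. Applying (C5) and averaging over $Z$ gives

$$
\mathbb E\,e^{x\psi(Z)}\le e^{x^2\nu^2/2}\quad\text{for all real }x,\qquad\nu^2=C\rho\|H\|_F^2.
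$$

For a set $\mathcal E$ with $\gamma(\mathcal E)=\mu>0$, Jensen's inequality on $\mathcal E$ and optimization over $x$ now give

$$
\int_{\mathcal E}\psi\,d\gamma\le\nu\mu\sqrt{2\log(1/\mu)}.\tag{13}
$$

*Step 4: conclusion.* Let $\mathcal E_0=\{Z\in\mathcal G(x_0):e^HMe^H\in\mathcal A\}$ and $\mu(t)=\gamma(\Phi_t(\mathcal E_0))$. Then $\mu(0)\ge0.7$ and $0<\mu(t)<1$. The trajectories stay in a compact set, so we may differentiate the change of variables formula. With (13), this yields

$$
\mu'(t)=-\int_{\Phi_t(\mathcal E_0)}\psi\,d\gamma\ge-\nu\mu(t)\sqrt{2\log(1/\mu(t))}.
$$

Thus $\sqrt{\log(1/\mu(t))}$ has derivative at most $\nu$, and its initial value is at most $0.6$. It follows that

$$
\log(1/\mu(1))\le(0.6+\nu)^2\le0.45+5\nu^2.
$$

By Step 2, $\Phi_1(\mathcal E_0)\subset\{Z:M\in\mathcal A\}$. This proves the lemma. ∎

### B.4 Proof of Lemma 4

If $q<2000$, take $B_1=-B_2$ to be the adjacency matrix of a single edge. Otherwise let $h=\lfloor q/2\rfloor$, and define integers $g,x,y$ as follows.

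- If $s\le h$, let $g=1$, $x=s$ and $y=h$.
- If $s>h$, let $g=\lfloor(s/h)\wedge(h/1000)\rfloor$ and $x=y=\lfloor h/g\rfloor$.

Put $s_0=g^2x$. In both cases,

$$
cs\le s_0\le s,\qquad g\le3(1\vee s/q),\qquad y\ge1000,\qquad\log y\ge c\log(eq^2/s).
$$

Consider the $g\times g$ arrays of $x\times y$ blocks in which each block is the $0$–$1$ matrix of an injection $[x]\to[y]$. Each array defines a bipartite graph on at most $q$ vertices, with $s_0$ edges and maximum degree at most $g$. There are at least $(y/e)^{s_0}$ arrays.

View the arrays as words of length $s_0$ over $[y]$. At most $2^{s_0}y^{s_0/2}$ words lie within Hamming distance $s_0/2$ of a given word. A greedy choice therefore yields

$$
J\ge\left(\frac{\sqrt y}{2e}\right)^{s_0}\ge y^{s_0/4}
$$

graphs, any two of which differ in at least $s_0/2$ edges.

Marcus et al. (2015) prove that every graph has a signed adjacency matrix whose largest eigenvalue is at most the spectral radius of its universal cover. For maximum degree $g$, that radius is at most $2\sqrt g$. The signed spectrum of a bipartite graph is symmetric about zero. Taking $B_j$ to be such a signing of the $j$-th graph gives $\|B_j\|_2\le2\sqrt g$ and $\|B_i-B_j\|_F^2\ge s_0$. ∎

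### B.5 Concentration inequalities

All constants in this subsection are numerical.

**(C1)** (Hanson–Wright inequality; Rudelson and Vershynin, 2013.) Let $g$ be a standard Gaussian vector, $B$ a square matrix and $x>0$. With probability at least $1-2e^{-x}$,

$$
|g^\top Bg-\operatorname{tr}B|\le C\left(\|B\|_F\sqrt x+\|B\|_2\,x\right).
$$

**(C2)** Let $z_i\sim N(0,I_d)$ be independent, and let $a$ be a real vector. With probability at least $1-2e^{-x}$,

$$
\Big\|\sum_ia_i(z_iz_i^\top-I)\Big\|_2\le C\left(\|a\|_2\sqrt{d+x}+\|a\|_\infty(d+x)\right).
$$

This follows from (C1) and a union bound over a $1/4$-net of the unit sphere with at most $9^d$ points.

**(C3)** (Davidson and Szarek, 2001, Theorem II.13.) Let $j'\le j/2$. With probability at least $1-2e^{-cj}$, all singular values of a $j\times j'$ standard Gaussian matrix lie in $[\sqrt j/4,2\sqrt j]$.

**(C4)** Let $B$ be fixed, and let $G$ be standard Gaussian with $j\in[\ell/3,\ell]$ columns. With probability at least $1-Ce^{-c\ell}$,

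$$
\|BG\|_2\asymp\|B\|_\diamond,\qquad\|BG\|_\diamond\asymp\sqrt\ell\,\|B\|_\diamond.
$$

*Proof.* Apply (C2) with $x=\ell$ and with the squared singular values of $B$ as weights. Since $\|a\|_2\le\|B\|_2\|B\|_F$, this gives $\|BG\|_2\le C\|B\|_\diamond$.

By (C1) with $x=c\ell$, we have $\|BG\|_F^2\ge j\|B\|_F^2/2$, and hence $\|BG\|_2^2\ge\|B\|_F^2/2$. Apply the same Frobenius bound to $v^\top B$, where $v$ is a top left singular vector of $B$. This gives $\|BG\|_2^2\ge j\|B\|_2^2/2$, and the first claim follows. The second follows from the first because $BG$ has rank at most $\ell$. ∎

**(C5)** Let $O$ be uniform on $SO(d)$ with $d\ge2$, and let $f$ be $\beta$-Lipschitz in Frobenius norm. For all real $x$,

$$
\mathbb E\exp\{x(f(O)-\mathbb Ef(O))\}\le\exp(Cx^2\beta^2/d).
$$

For $d\ge3$, this is the moment generating function form of Theorem 5.17 of Meckes (2019). For $d=2$, it follows from Hoeffding's lemma.
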